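# Leverage and Many Regressors in Bayesian Robust Regression: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis (2022) shows that, with a fixed number of regressors, the Finite Dirichlet Process (FDP) posterior agrees asymptotically with least squares and robust standard errors. We determine how far this agreement extends when the number $k\ge2$ of regressors is unrestricted. We assume a linear conditional mean, independent rows or clusters without ties, and fourth-moment and scale conditions on the errors and the prior. Let $h$ be the average leverage of the sampling units, weighted by their contributions to the coefficient of interest. Robust standard errors are valid as soon as $h\to0$. For the Bayes Bootstrap and the Dirichlet Process, we prove that the relative mean squared Wasserstein distance between the posterior and the robust normal approximation has worst-case order exactly $h\log k$. The logarithm affects coverage. We construct populations with homoskedastic Gaussian errors in which, under simple random sampling, robust 95% confidence intervals are asymptotically exact while the coverage of 95% credible intervals tends to zero. The logarithm disappears if all leverages are at most one half. In the FDP with concentration $\alpha$ and $M\ge\alpha$ support points it is capped at $M/\alpha$, so a suitably tuned finite model succeeds in these populations although both of its familiar limits fail.

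---

Applied regressions often contain many controls, and some of those controls are identified by very few observations. The Bayes Bootstrap (Rubin, 1981) is attractive in this setting because it reweights observations without deleting any, so every draw yields a well-defined regression. It is natural to expect that it works whenever ordinary least squares (OLS) with robust standard errors works.

Lewis (2022) supports this expectation in fixed dimension. His model, the Finite Dirichlet Process, has $M$ unknown support points and concentration $\alpha$, and includes the Dirichlet Process and the Bayes Bootstrap as limits. He shows that its regression posterior is asymptotically normal around OLS, with the covariance of White (1980) or Liang and Zeger (1986). He finds that the choice of $M$ is asymptotically unimportant, and leaves convergence of the posterior mean and variance open.

In the first part of this paper, we prove a finite-sample version of his theorem for arbitrary designs with a linear conditional mean. It also controls those two moments. In the second part, we show that the bound cannot be improved and that the expectation above is false.

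The main result can be summarized in one inequality. Let $\Pi$ be the posterior of a coefficient with OLS estimate $\hat\xi$, robust standard error $\hat s$ and true standard error $s$. Under the conditions on the errors and prior in Section 3.2,

$$
\Delta:=\frac{\mathbb E^*\,d_W^2\big(\Pi,\ \mathcal N(\hat\xi,\hat s^2)\big)}{s^2}\ \le\ C\left[h\,\min\Big\{\log(e+\kappa),\frac M\alpha\Big\}+\Big(\frac\alpha M\Big)^2\right].\tag{1}
$$

Here $d_W$ is the quadratic Wasserstein distance, and $\kappa\le2k$ counts the units with leverage above one half (Theorem 1). In the worst case over designs with $k$ regressors, both terms are attained up to constants (Theorem 2). If $h\to0$ but $h\log k$ does not, credible intervals can undercover even under simple random sampling. We compute their limiting coverage exactly in a family of examples (Theorem 3).

To our knowledge, these are the first matching bounds of this kind, and the first examples of this logarithmic gap between the Bayes Bootstrap and White's standard errors.

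## 0.1 Notation and Aims

### 0.1.1 Robust regression estimators

We observe units $(y_i,X_i)$, $i=1,\dots,n$. A unit is a single row, or a cluster in which $X_i$ is an $N_i\times k$ matrix. The stacked matrix $\mathbf X$ has rank $k$. We write $y_i=X_i\beta^*+\epsilon_i$ and condition on $\mathbf X$, except in Section 4.2.

The symbol $\mathbb E^*$ averages over the data, and $\mathbb E$ averages over all randomness present. Norms are Euclidean or operator norms, and $\preceq$ is the positive semidefinite order. Constants $C,c_0>0$ may change between lines and are absolute unless stated otherwise.

Fix a contrast $\xi=c^\top\beta$ with $c\ne0$ and true value $\xi^*$. With OLS residuals $\hat\epsilon_i$, put

$$
a_i=X_i(\mathbf X^\top\mathbf X)^{-1}c,\qquad \hat\xi=\sum_i a_i^\top y_i,\qquad \hat s^2=\sum_i(a_i^\top\hat\epsilon_i)^2 .
$$

Let $s^2$ be the sampling variance of $\hat\xi$, and let $\|a\|^2=\sum_i\|a_i\|^2$.

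### 0.1.2 When leverage matters

With $H_i=X_i(\mathbf X^\top\mathbf X)^{-1}X_i^\top$, define

$$
h=\frac{\sum_i a_i^\top H_ia_i}{\|a\|^2},\qquad \mathcal H=\{i:\|H_i\|>\tfrac12\},\qquad \kappa=|\mathcal H| .
$$

Since $\sum_i\operatorname{tr}H_i=k$, we have $\kappa\le 2k$. With uncorrelated homoskedastic errors, $\mathbb E^*\hat s^2=(1-h)s^2$ (see Chesher and Jewitt, 1987). Thus $h\to0$ is necessary for consistency of $\hat s$ in that case.

The following intuition explains why the posterior needs more. Suppose a nuisance quantity is the sum of $m$ coefficients, each determined by one row. Under weights $w_j$, least squares treats that sum as having variance $\sum_j1/w_j$, like resistors in series (Doyle and Snell, 1984). For exponential weights this is about $m\log m$, compared with $m$ for unit weights. A nuisance quantity that is negligible for OLS can therefore dominate the weighted fit.

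### 0.1.3 Evaluating the posterior

For laws on the line, $d_W^2$ is the smallest mean squared difference over all couplings. The distance $d_W$ bounds both the difference of means and the difference of standard deviations. Hence $\Delta\to0$ gives a Bernstein–von Mises theorem together with convergence of the first two posterior moments.

## 1 Review of reweighting with many regressors

For fixed $k$, the connection between Dirichlet posteriors and robust regression is developed by Chamberlain and Imbens (2003), Lancaster (2006), Karabatsos (2016) and Lewis (2022).

For growing $k$, the closest work concerns frequentist bootstraps. Bickel and Freedman (1983) study residual resampling. Mammen (1993) proves validity of the pairs bootstrap for contrasts in random designs, under moment conditions and $k^{1+\varepsilon}/n\to0$. Chatterjee and Bose (2005) allow Dirichlet weights and increasing dimension. Their variance theorem concerns a scalar parameter and modifies the estimator on a bad event.

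When $k/n$ has a positive limit, El Karoui and Purdom (2018) compute the variance distortion of weighted bootstraps in Gaussian designs. In that regime White's estimator is itself generally inconsistent (Cattaneo et al., 2018). Our question concerns designs in which it is consistent.

One could try to control the reweighted Gram matrix by matrix concentration (Tropp, 2012). That route requires $\max_i\|H_i\|\log k\to0$ and does not directly control posterior moments. Our results show that the logarithm is unnecessary in that condition. It becomes necessary when maximal leverage is replaced by $h$.

## 2 The model: Finite Dirichlet Process

The FDP draws $M\ge n$ support points independently from a nonatomic law $F$ and gives them $\operatorname{Dir}(\alpha/M,\dots,\alpha/M)$ probabilities. Put

$$
\rho=\alpha/M,\qquad \nu=1+\rho,\qquad \alpha_0=\alpha(1-n/M).
$$

Given $n$ distinct units, a posterior draw of $\beta$ is a weighted least squares fit (Pitman, 1996; Lewis, 2022, Section 2.7). Observed units receive weights $w_i\sim\operatorname{Gamma}(\nu,1)$. Another $M-n$ units $(\mathring y_j,\mathring X_j)\sim F$ receive weights $g_j\sim\operatorname{Gamma}(\rho,1)$. All these variables are independent.

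The Dirichlet Process (Ferguson, 1973) corresponds to $M=\infty$. There $\rho=0$, and the $g_j$ are the jumps of a gamma process. The Bayes Bootstrap corresponds to $\alpha=0$. In all cases $\sum_jg_j\sim\operatorname{Gamma}(\alpha_0,1)$.

Write $\mathring\epsilon_j=\mathring y_j-\mathring X_j\beta^*$, $S_i=X_i^\top X_i$, and

$$
S_0=\sum_jg_j\mathring X_j^\top\mathring X_j,\qquad \zeta=\sum_jg_j\mathring X_j^\top\mathring\epsilon_j,\qquad R_0=\sum_jg_j\|\mathring\epsilon_j\|^2 .
$$

Sums over $i$ always run from $1$ to $n$ unless restricted. The posterior draw satisfies

$$
\beta-\beta^*=G\Big(\zeta+\sum_iw_iX_i^\top\epsilon_i\Big),\qquad G=\Big(S_0+\sum_iw_iS_i\Big)^{-1}.\tag{2}
$$

Let $\tilde\beta$ be the fit with the prior units omitted, and let $\tilde\xi=c^\top\tilde\beta$. The normal equations and Cauchy–Schwarz give

$$
\beta-\tilde\beta=G\big(\zeta-S_0(\tilde\beta-\beta^*)\big),\qquad (\zeta^\top x)^2\le R_0\,x^\top S_0x\quad\text{for all }x.\tag{3}
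$$

Finally, set $\Lambda=\min\{\log(e+\kappa),1/\rho\}$, with $1/0=\infty$.

## 3 Asymptotics

The argument has three stages.

1. Shift the weights of high-leverage units away from zero, and bound the expected inverse Gram matrix by integration by parts.
2. Remove the shift by integrating over the smallest of those weights.
3. Use the resulting inequality to linearize the posterior.

### 3.1 An inequality for Gamma-weighted least squares

Choose coordinates in which $\sum_iS_i=I$, so that $\|S_i\|=\|H_i\|$. In this subsection $S_0\succeq0$ is any fixed matrix, $0\le\rho\le1$, and only the $w_i$ are random.

**Proposition.** *For fixed vectors $v_0,\dots,v_n$, let $b=S_0v_0+\sum_i(w_i-\nu)v_i$ and $V=\sum_i\|v_i\|^2$. Then*

$$
\mathbb E\Big[b^\top G\Big(S_0+\sum_iw_i^2S_i\Big)Gb\Big]\le C\big(v_0^\top S_0v_0+\Lambda V\big).\tag{4}
$$

By replacing $S_0$ with $S_0+\varepsilon I$ and applying Fatou's lemma, we may assume that $S_0$ is positive definite. Then $G$ and its derivatives are bounded. Writing $\partial_i=\partial/\partial w_i$, we use

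$$
\partial_iG=-GS_iG,\qquad G\Big(S_0+\sum_iw_iS_i\Big)G=G,\qquad \mathbb E[(w_i-\nu)\phi]=\mathbb E[w_i\,\partial_i\phi].\tag{5}
$$

The last formula is Stein's identity for the Gamma law. It follows by integration by parts when $\phi$ and $\partial_i\phi$ grow at most polynomially. The density of $w_i$ is at most one, because $w_i$ is an exponential variable plus an independent nonnegative one.

#### 3.1.1 Shifted weights

Let $\delta=(e+\kappa)^{-2}$ and $w_i'=w_i+\delta\mathbf 1\{i\in\mathcal H\}$. Define $G'$ as $G$ with these weights, and put

$$
K=\|\mathbb EG'\|,\qquad Q=bb^\top+\sum_iv_iv_i^\top .
$$

**Lemma 1.** *We have $K\le C\Lambda$ and $\mathbb E\operatorname{tr}(G'Q)\le 2v_0^\top S_0v_0+9KV$.*

*Proof.* Since $w_i\le w_i'$, we have $\sum_iw_iG'S_iG'\preceq G'$. For fixed vectors $x_i$ and a random vector $x$, Cauchy–Schwarz therefore gives

$$
\Big|\sum_i\mathbb E[w_i\,x_i^\top G'S_iG'x]\Big|\le\Big(K\sum_i\|x_i\|^2\Big)^{1/2}\big(\mathbb E\,x^\top G'x\big)^{1/2}.\tag{6}
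$$

Let $x$ be a unit top eigenvector of $\mathbb EG'$. Then $K=\sum_i\mathbb E[x^\top S_iG'x]$. By Cauchy–Schwarz, the terms with $i\in\mathcal H$ sum to at most $\sqrt{L_\delta K}$, where $L_\delta=\mathbb E(w_1+\delta)^{-1}$. For $i\notin\mathcal H$, (5) gives

$$
\nu\,\mathbb E[x^\top S_iG'x]=\mathbb E[w_i\,x^\top S_iG'x]+\mathbb E[w_i(S_ix)^\top G'S_iG'x].
$$

The first terms on the right sum to at most $\sqrt{\nu K}$. The second terms sum to at most $K/\sqrt2$, by (6) and $\sum_{i\notin\mathcal H}\|S_ix\|^2\le\frac12$. Thus

$$
K\le\sqrt{L_\delta K}+\sqrt K+K/\sqrt2,
$$

and $K\le C(1+L_\delta)$. Now $L_\delta\le\mathbb Ew_1^{-1}=1/\rho$, and the density bound gives $L_\delta\le1+\log(1+1/\delta)$. This proves the first claim.

For the second, let $b_1=\sum_i(w_i-\nu)v_i$ and $J=\mathbb E\,b_1^\top G'b_1$. By (5),

$$
J=\sum_i\mathbb E[w_i\,v_i^\top G'v_i]-\sum_i\mathbb E[w_i\,v_i^\top G'S_iG'b_1].
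$$

Also $\mathbb E[w_iG']\preceq\nu\,\mathbb EG'$, again by (5). Hence (6) gives $J\le2KV+\sqrt{KVJ}$, so $J\le4KV$. The claim follows because $S_0G'S_0\preceq S_0$. ∎

#### 3.1.2 Removing the shift

We cannot simply replace $G'$ by $G$ in Lemma 1, since $\mathbb EG$ can be infinite when $\rho=0$. The left side of (4) is better behaved.

**Lemma 2.** *The left side of (4) is at most $C\,\mathbb E\operatorname{tr}(G'Q)$.*

*Proof.* Changing at most two weights, by at most one each, changes $Q$ by at most a factor of four in the order $\preceq$. Let $Q_i$ be $Q$ evaluated at $w_i=0$, and let $\mathbb E_i$ integrate over $w_i$ alone. Put

$$
T=G\Big(S_0+\sum_iw_i^2\mathbf 1\{w_i\le1\}S_i\Big)G\preceq G .
$$

*Large weights.* The function $\psi(w_i)=\operatorname{tr}(GS_iGQ_i)$ is nonnegative. It is nonincreasing, because $\partial_i(GS_iG)=-2GS_iGS_iG\preceq0$. Comparing with $\psi(1)$ on each side of $1$ gives

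$$
\mathbb E_i[w_i^2(1+w_i^2)\psi]\le C\,\mathbb E_i[w_i^2\mathbf 1\{w_i\le1\}\psi].
$$

We have $Q\preceq2(1+w_i^2)Q_i$ everywhere, and $Q_i\preceq4Q$ when $w_i\le1$. So the left side of (4) is at most $C\,\mathbb E\operatorname{tr}(TQ)$.

*The smallest weight.* Let $w_{(2)}$ be the second smallest weight in $\mathcal H$, or infinity if $\kappa<2$. Set $Y=\max\{1,\delta/w_{(2)}\}$. We claim that

$$
\mathbb E\operatorname{tr}(TQ)\le C\,\mathbb E[Y\operatorname{tr}(G'Q)].\tag{7}
$$

If all weights in $\mathcal H$ are at least $\delta$, then $T\preceq G\preceq2G'$. Up to a null set, the remaining event is the disjoint union over $i\in\mathcal H$ of $\{w_i<t_i\}$, where $t_i=\min\{\delta,\min_{j\in\mathcal H\setminus\{i\}}w_j\}$. On the $i$th event, $Y=\delta/t_i$.

Fix the weights other than $w_i$. Write $t=t_i$, and let $G_t$ be $G$ at $w_i=t$. By (5),

$$
\partial_i(w_iG)=G\Big(S_0+\sum_{j\ne i}w_jS_j\Big)G\succeq0 .
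$$

For $w_i<t$ it follows that

$$
T\preceq\partial_i(w_iG)+w_iG\preceq\partial_i(w_iG)+tG_t .
$$

Integrating gives $\int_0^tT\,dw_i\preceq2tG_t$. On $(0,t)$ the Gamma density is at most $2e\,\mathbb P(w_i<t)/t$, so

$$
\mathbb E_i[\mathbf 1\{w_i<t\}\operatorname{tr}(TQ)]\le C\,\mathbb P(w_i<t)\operatorname{tr}(G_tQ_i).
$$

When $w_i<t$, we have $w_i'\le2Yt$ and $w_j'\le2Yw_j$ for $j\ne i$. Therefore $G_t\preceq2YG'$, and also $Q_i\preceq4Q$. This proves (7).

*Two small weights.* Observe that

$$
Y\le1+\sum_{\substack{i,j\in\mathcal H\\ i<j}}\frac{\delta\,\mathbf 1\{w_i,w_j<\delta\}}{\max(w_i,w_j)} .
$$

Each summand has expectation at most $2\delta^2$. Fix a pair and all the other weights. As $(w_i,w_j)$ ranges over $(0,1)^2$, their shifted values lie in $[\delta,2]$. Hence $\operatorname{tr}(G'Q)$ varies by at most a factor $8/\delta$ on this square.

The square has probability at least $1/16$. The supremum of $\operatorname{tr}(G'Q)$ over it is thus at most $C/\delta$ times the conditional mean of $\operatorname{tr}(G'Q)$. Each pair therefore contributes at most $C\delta\,\mathbb E\operatorname{tr}(G'Q)$ to (7). Since $\kappa^2\delta\le1$, the lemma follows. ∎

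Lemmas 1 and 2 prove the Proposition.

### 3.2 A Bernstein–von Mises theorem

We assume the following, for some $\sigma>0$ and $B\ge1$.

1. **Errors.** The units are almost surely distinct. The $\epsilon_i$ are independent with mean zero, and $\mathbb E^*(x^\top\epsilon_i)^4\le\sigma^4\|x\|^4$ for all $x$.
2. **Nondegeneracy.** $s^2\ge\sigma^2\|a\|^2/B$.
3. **Prior.** $\rho\le1$ and $\alpha_0\le B$. If $\alpha_0>0$, then $F$ has finite fourth moments, with

$$
\mathbb E_F\|\mathring\epsilon\|^4\le B\sigma^4,\qquad \mathbb E_F\|\mathring X(\mathbf X^\top\mathbf X)^{-1}c\|^4\le Bh^2\|a\|^4 .
$$

**Theorem 1.** *Under Assumptions 1–3, for every full-rank design and every contrast,*

$$
\mathbb E^*d_W^2\big(\Pi,\mathcal N(\hat\xi,\hat s^2/\nu)\big)\le C\,h\Lambda\,s^2,\tag{8}
$$

*where $C$ depends only on $B$. In particular, (1) holds. Along any sequence with $B$ fixed:*

*(a) If $h\to0$, then $\hat s/s\to1$ in probability and $(\hat\xi-\xi^*)/\hat s\xrightarrow{d}\mathcal N(0,1)$.*

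*(b) If $h\Lambda\to0$ and $\rho\to0$, then the posterior mean is $\hat\xi+o_P(s)$, the posterior variance is $\hat s^2(1+o_P(1))$, and equal-tailed credible intervals have asymptotically nominal coverage.*

We use Proposition 3.1 of Ledoux et al. (2015), in the following form. Suppose $U$ has mean zero and variance $\sigma_U^2>0$, and a random variable $\Theta$ satisfies $\mathbb E[U\phi(U)]=\mathbb E[\Theta\phi'(U)]$ for all smooth test functions. Then

$$
d_W^2\big(\mathcal L(U),\mathcal N(0,\sigma_U^2)\big)\le\mathbb E(\Theta-\sigma_U^2)^2/\sigma_U^2.\tag{9}
$$

*Proof.* Normalize so that $\mathbf X^\top\mathbf X=I$, $\|c\|=1$ and $\sigma=1$. Then $\|a\|=1$ and $1/B\le s^2\le1$. With $v_i=S_ic$,

$$
h=\sum_i\|v_i\|^2\ge\sum_i(c^\top v_i)^2=\sum_i\|a_i\|^4\ge1/n.\tag{10}
$$

Take $v_0=c$ in the Proposition. Then $b=G^{-1}c-\nu c$, so $\nu Gc=c-Gb$. Setting $u_i=a_i^\top\epsilon_i$, we obtain from (2) the exact decomposition

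$$
\nu(\xi-\hat\xi)=\sum_i(w_i-\nu)u_i-\sum_iw_i(X_iGb)^\top\epsilon_i+\zeta^\top(c-Gb).\tag{11}
$$

*The remainder.* Given the weights and prior units, the second term has mean square at most $\sum_iw_i^2\|X_iGb\|^2$. By (3), the square of the third is at most $2R_0(c^\top S_0c+b^\top GS_0Gb)$. Apply the Proposition conditionally on the prior units and their weights. The last two terms of (11) together have mean square at most

$$
C\,\mathbb E\big[(1+R_0)(c^\top S_0c+\Lambda h)\big]\le C\Lambda h .
$$

The last inequality uses Assumption 3, which gives $\mathbb ER_0\le\alpha_0\sqrt B$, $\mathbb E\,c^\top S_0c\le\alpha_0\sqrt B\,h$, and $\mathbb E[R_0\,c^\top S_0c]\le(\alpha_0+\alpha_0^2)Bh$.

*The linear term.* Let $q^2=\sum_iu_i^2$. Given the data, $U=\sum_i(w_i-\nu)u_i/\nu$ has variance $q^2/\nu$. By Stein's identity, (9) applies with $\Theta=\sum_iw_iu_i^2/\nu^2$. Thus

$$
d_W^2\big(\mathcal L(U),\mathcal N(0,q^2/\nu)\big)\le\sum_iu_i^4/q^2,
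$$

where the ratio is read as zero if $q=0$. The ratio never exceeds $q^2$. We have $\mathbb E^*q^2=s^2$, and (10) gives $\operatorname{Var}(q^2)\le\mathbb E^*\sum_iu_i^4\le h$. Splitting at $q^2=s^2/2$ and using Chebyshev's inequality bounds the expected ratio by $4h/s^2$.

*The standard error.* The triangle inequality gives

$$
\mathbb E^*(q-\hat s)^2\le\sum_i\mathbb E^*\big(a_i^\top(\epsilon_i-\hat\epsilon_i)\big)^2=\sum_i\mathbb E^*(v_i^\top\mathbf X^\top\epsilon)^2\le h .
$$

These three estimates prove (8). Inequality (1) follows from $1-\nu^{-1/2}\le\rho$ and $\mathbb E^*\hat s^2\le Cs^2$. The bounds on $q$ and $\hat s$, together with Lyapunov's theorem, prove (a). Part (b) follows from (1), (a) and convergence of quantiles. ∎

#### Discussion of the conditions

Assumptions 1 and 2 allow heteroskedasticity and within-cluster dependence of unknown form. The last part of Assumption 3 limits the OLS weight that a prior unit would receive. By (10), it holds if that weight has the order, in fourth mean, of the root mean square weight of the observed units.

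For fixed $\alpha$ we have $\rho^2\le\alpha^2/n^2\le\alpha^2h$. The bound is then of order $h\log(e+\kappa)$. In particular, $\max_i\|H_i\|\to0$ suffices at any rate. This covers single-row designs with leverages $O(k/n)$ throughout the range $k=o(n)$.

Linearity of the conditional mean is a restriction that Lewis does not impose. Theorem 1(b) therefore answers his two moment questions in the linear case, with convergence in probability.

## 4 Examples

Both constructions have single-row units, a linear conditional mean and independent standard normal errors. Their failures come entirely from the interaction of the weights with the design.

### 4.1 The rate cannot be improved

**Theorem 2.** *Fix $k\ge2$, $\eta\in(0,1]$ and $\rho_0\in[0,1]$. There is a sequence of designs with $k$ regressors and $n\to\infty$, and there are two contrasts, each with $h\le\eta$, with the following property. Let $F$ be fixed with finite fourth moments, let $\alpha_0$ be bounded, and let $\rho\le1$ tend to $\rho_0$. For the first contrast,*

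$$
\liminf\Delta\ \ge\ \liminf\frac{\mathbb E^*\big(\mathbb E[\xi\mid\text{data}]-\hat\xi\big)^2}{s^2}\ \ge\ c_0\,\eta\min\{\log k,1/\rho_0\}.
$$

*For the second, $\lim\Delta\ge\rho_0^2/12$.*

The construction makes the weighted fit give comparable weight to a precise estimate and an imprecise one. The same configuration is extremal in classical efficiency bounds for least squares (Bloomfield and Watson, 1975).

*Proof.* Put $m=k-1$, $\beta=(\mu,\gamma_1,\dots,\gamma_m)$, $\bar\gamma=m^{-1/2}\sum_j\gamma_j$ and $\beta^*=0$. For a number $L\ge1$ chosen below, use three groups of rows:

1. $N$ rows with regression function $\mu$;
2. $N$ rows with regression function $\bar\gamma/\sqrt L$;
3. for each $j\le m$, one row with regression function $\sqrt N\gamma_j$.

Let $N\to\infty$. The first contrast is $\xi=\mu+t\bar\gamma$, where $t^2=\eta/2$.

For $l=1,2$, let $Z_l^w$ be $\sqrt N$ times the weighted mean error in group $l$, and let $Z_l$ be its unweighted version. Let $\bar w$ be the mean weight in group 2. Summing over group 3, put $Z_3=m^{-1/2}\sum_j\epsilon_j$ and $R=m^{-1}\sum_jw_j^{-1}$.

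Given $\sqrt N\bar\gamma=x$, the smallest weighted sum of squares in group 3 is $(x-Z_3)^2/R$. Group 2 contributes $(\bar w/L)(x-\sqrt LZ_2^w)^2$ plus a constant. Hence

$$
\sqrt N\tilde\xi=Z_1^w+t\big[\omega\sqrt LZ_2^w+(1-\omega)Z_3\big],\qquad \omega=\frac{\bar wR}{L+\bar wR}.
$$

For OLS, $\omega$ equals $\omega_0=1/(1+L)$. It follows that $1\le Ns^2\le2$ and that group 3 carries at most a fraction $t^2$ of $\|a\|^2$. Every other row is one of $N$ identical rows, and so has leverage at most $1/N$. Thus $h\le\eta$ for large $N$.

Exchangeability of the weights within groups gives

$$
\sqrt N\big(\mathbb E[\tilde\xi\mid\text{data}]-\hat\xi\big)=t(\mathbb E\omega-\omega_0)(\sqrt LZ_2-Z_3).
$$

This converges in law to a centered normal variable with variance

$$
\frac\eta2(1+L)(\omega_\infty-\omega_0)^2,\qquad \omega_\infty=\mathbb E\frac{\nu_0R}{L+\nu_0R},\tag{12}
$$

where the weights now have shape $\nu_0=1+\rho_0$.

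To choose $L$, let $\ell=\mathbb E\min(1/w,m)$. Since $\ell\ge e^{-1}\int_{1/m}^1w^{\rho_0-1}dw$, we have

$$
1+\ell\ge c_0\min\{\log k,1/\rho_0\}.
$$

If $\ell\ge20$, take $L=\ell$. The variable $m^{-1}\sum_j\min(1/w_j,m)$ is at most $R$, has mean $\ell$, and has variance at most $2$. So $\mathbb P(R\ge\ell/2)\ge0.98$, which gives $\omega_\infty-\omega_0\ge1/4$.

If $\ell<20$, take $L=1$. Concavity in $R$ gives $\omega_\infty\ge\mathbb E[\nu_0/(w+\nu_0)]$. This exceeds $1/2$ by Jensen's inequality, and does so uniformly over $\nu_0\in[1,2]$ by compactness. In either case, (12) is at least $c_0\eta(1+\ell)$.

It remains to restore the prior units. Here $G=O_P(1/N)$, so (3) gives $\sqrt N(\xi-\tilde\xi)\to0$ in probability. Since $\mathbf X^\top\mathbf X\succeq NI$ and $h\ge1/n$, Assumption 3 holds with $B$ independent of $N$. Theorem 1, applied with and without prior units, bounds $\sqrt N(\xi-\tilde\xi)$ in $L^2$. It therefore tends to zero in $L^1$, and the two posterior means differ by $o_P(N^{-1/2})$. Fatou's lemma proves the first claim.

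The second contrast is $\mu$, for which $h=1/N$. By (8), $\Delta\to(1-\nu_0^{-1/2})^2\ge\rho_0^2/12$. ∎

For large $n$, the worst-case error over designs with $k$ regressors and $h\le\eta$ thus has exact order

$$
\eta\min\{\log k,\ 1/\rho\}+\rho^2 .
$$

This is $\eta\log k$ for the Dirichlet Process and the Bayes Bootstrap. Minimizing over $\rho\in[0,1]$ gives order $\min\{\eta\log k,\ \eta^{2/3}\}$, attained at $\rho=0$ or $\rho=\eta^{1/3}$.

### 4.2 Coverage can vanish under simple random sampling

Let $p=k-1$, let $\eta>0$, and put $\tau^2=\eta p^{-1/4}$. With $z\sim\mathcal N(0,I_p)$ a row vector, define a population by

$$
X=\begin{cases}(1,\tau z)&\text{with probability }p^{1/8}/n\quad\text{(type 1)},\\ (0,z)&\text{with probability }(p+p^{3/4})/n\quad\text{(type 2)},\\ 0&\text{otherwise,}\end{cases}
$$

and $y=X\beta^*+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent of $X$. The target $\xi$ is the first coefficient.

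For a standard exponential variable $w$ and $0<\lambda<\infty$, let $\chi(\lambda)$ be the standard deviation of $\phi(w)=w/(1+\lambda w)$ divided by its mean. Set $\chi(\infty)=0$. Integration by parts and the opposite monotonicity of $\phi$ and $\phi'$ give

$$
\mathbb E\phi^2=2\,\mathbb E[\phi\phi']<2\,\mathbb E\phi\,\mathbb E\phi'=2(\mathbb E\phi)^2 .
$$

So $\chi(\lambda)<1$.

**Theorem 3.** *Draw $n\ge k^4$ independent rows from this population. Let $k\to\infty$, $\eta\to0$ and $\frac14\eta\log k\to\lambda\in(0,\infty]$.*

*(a) With probability tending to one, $\eta/2\le h\le3\eta$. Moreover, $(\hat\xi-\xi^*)/\hat s\xrightarrow{d}\mathcal N(0,1)$.*

*(b) Fix $\alpha\ge0$ and $B$, and let $n\le M\le\infty$. Suppose $\mathbb E_F[\mathring X^\top\mathring X]\preceq B\,\mathbb E^*[X^\top X]$ and $\mathbb E_F\mathring\epsilon^2\le B$. Then the posterior law of $(\xi-\hat\xi)/\hat s$ converges weakly in probability to $\mathcal N(0,\chi(\lambda)^2)$. For each $t>0$, the equal-tailed interval of credibility $2\Phi(t)-1$ has limiting coverage*

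$$
2\Phi\big(t\,\chi(\lambda)\big)-1 .
$$

*(c) If instead $M=n$ and $\alpha=n\eta^{1/3}$, equal-tailed credible intervals have asymptotically nominal coverage.*

A 95% interval in (b) has limiting coverage of about 71% when $\lambda=1$, and zero when $\lambda=\infty$. Since every $\lambda>0$ causes undercoverage, the condition $h\log k\to0$ cannot be relaxed to $h\log k\le\varepsilon$ for any fixed $\varepsilon>0$. The dimension may grow arbitrarily slowly with $n$, and $F$ may be the normal law with the true second moments.

We use two standard Gaussian inequalities.

- For $N\ge p$, the smallest singular value of an $N\times p$ standard Gaussian matrix is below $\sqrt N-\sqrt p-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- For fixed $\Psi\succeq0$, the event $|z\Psi z^\top-\operatorname{tr}\Psi|>2\sqrt{t\|\Psi\|\operatorname{tr}\Psi}+2t\|\Psi\|$ has probability at most $2e^{-t}$ (Laurent and Massart, 2000, Lemma 1).

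The leave-one-out calculation in Step 1 is a standard random matrix argument (Silverstein and Bai, 1995). El Karoui and Purdom (2018) use such calculations for weighted bootstraps.

*Proof.* Put $r=p^{3/4}$ and $\lambda_p=\frac14\eta\log p$. The type counts satisfy $n_1/p^{1/8}\to1$ and $(n_2-p)/r\to1$ in probability, so we condition on counts with these limits. Let $Z_l$, $W_l$ and $\boldsymbol\epsilon_l$ collect the Gaussian rows, diagonal weights and errors of type $l$. Probability statements refer jointly to data and posterior draws. In Steps 1–5 the prior is that of (b), so $\rho\log p\to0$.

Define

$$
A=(Z_2^\top W_2Z_2)^{-1},\qquad A^0=(Z_2^\top Z_2)^{-1},\qquad A^+=AZ_2^\top W_2^2Z_2A .
$$

For each row $z_i$ of $Z_2$, let $A_{(i)}$ be $A$ computed without that row, and put $x_i=z_iA_{(i)}z_i^\top$. Sums in Steps 1 and 2 run over type 2.

**Step 1: reweighting inflates the inverse Gram matrix.** With probability tending to one, at most $r/3$ of the type 2 weights are below $r/(4p)$. Removing those rows and any one other row leaves at least $p+r/2$ rows. Conditionally on the weights, the first Gaussian inequality and a union bound show that all these reduced matrices have smallest singular value at least $p^{1/4}/8$, with probability tending to one. On this event,

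$$
\|A\|\le\max_i\|A_{(i)}\|\le Cp^{-1/4}.\tag{13}
$$

Also $\operatorname{tr}A\ge p^2/\operatorname{tr}(A^{-1})=1+o_P(1)$. Since $A_{(i)}-A$ is positive semidefinite of rank one, its trace is at most $\|A_{(i)}\|$. The second Gaussian inequality, with $t=2\log p$, now gives

$$
\max_i\big|x_i/\operatorname{tr}A-1\big|\xrightarrow{p}0.\tag{14}
$$

The weighted leverages $w_iz_iAz_i^\top$ sum to $p$. By the Sherman–Morrison formula,

$$
\sum_i\frac1{1+w_ix_i}=n_2-p\sim r.\tag{15}
$$

For fixed $\theta>0$, take $u=\theta p^{1/4}\log p$. Because $\rho\log u\to0$, we have $\mathbb E(1+w_iu)^{-1}\sim(\log u)/u$. Thus $\sum_i(1+w_iu)^{-1}$ has mean asymptotic to $r/(4\theta)$ and variance at most its mean. This sum decreases in $u$. Comparing it with (14) and (15), for $\theta$ on either side of $1/4$, gives the first of the relations

$$
\operatorname{tr}A=\big(\tfrac14+o_P(1)\big)p^{1/4}\log p,\qquad \operatorname{tr}A^0=(1+o_P(1))p^{1/4}.\tag{16}
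$$

The second follows from (13)–(15) with unit weights.

**Step 2: the sampling variance is not inflated by the logarithm.** We show that $\operatorname{tr}A^+=O_P(p^{1/4})$. We have

$$
\operatorname{tr}A^+=\sum_iw_i^2\|Az_i^\top\|^2,\qquad \operatorname{tr}A=\sum_iw_i\|Az_i^\top\|^2,\qquad Az_i^\top=\frac{A_{(i)}z_i^\top}{1+w_ix_i}.
$$

Let $\mathcal G_i$ be the event that $x_i\ge p^{1/4}$ and $\operatorname{tr}A_{(i)}\le p^{1/4}\log p$. It does not depend on $w_i$. By Step 1, these events hold simultaneously with probability tending to one. For $u\ge p^{1/4}$,

$$
\mathbb E\frac{w_i^2}{(1+w_iu)^2}\le\frac1{u^2},\qquad \mathbb E\frac{w_i}{(1+w_iu)^2}\ge\frac{c_0\log p}{u^2}.
$$

The lower bound comes from integrating over $[p^{-1/4},1]$. Conditioning on everything except $w_i$ in each summand yields

$$
\mathbb E\sum_i\mathbf 1_{\mathcal G_i}w_i^2\|Az_i^\top\|^2\le\frac C{\log p}\,\mathbb E\sum_i\mathbf 1_{\mathcal G_i}w_i\|Az_i^\top\|^2\le Cp^{1/4}.
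$$

The last inequality holds because $\operatorname{tr}A\le p^{1/4}\log p$ on every $\mathcal G_i$. This proves the claim.

**Step 3: eliminating the nuisance coefficients.** For $\Psi\succeq0$ independent of $Z_1$, a direct calculation in the Frobenius norm gives

$$
\mathbb E\big[\|Z_1\Psi Z_1^\top-(\operatorname{tr}\Psi)I\|_F^2\mid\Psi\big]\le2n_1^2\|\Psi\|\operatorname{tr}\Psi .
$$

For each of $\Psi=A,A^0,A^+$, we have $\|\Psi\|\operatorname{tr}\Psi=O_P(\log p)$. For $A^+$ this uses $\|A^+\|\le\|W_2\|\|A\|$ and $\|W_2\|=O_P(\log p)$. The deviations are therefore $o_P(p^{1/4})$. In operator norm,

$$
\begin{aligned}
\Gamma&:=\tau^2Z_1AZ_1^\top=\lambda_p(I+o_P(1)),\\
\Gamma^0&:=\tau^2Z_1A^0Z_1^\top=\eta(I+o_P(1)),\\
\Gamma^+&:=\tau^2Z_1A^+Z_1^\top=O_P(\eta).
\end{aligned}\tag{17}
$$

Let $\Omega=W_1^{-1}+\Gamma$. Minimizing first over the last $p$ coefficients leaves a generalized least squares problem with covariance $\Omega$. Its solution is

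$$
\tilde\xi-\xi^*=f^\top\big(\boldsymbol\epsilon_1-\tau Z_1AZ_2^\top W_2\boldsymbol\epsilon_2\big),\qquad f=\frac{\Omega^{-1}\mathbf 1}{\mathbf 1^\top\Omega^{-1}\mathbf 1}.\tag{18}
$$

Given the design and weights, the term involving $\boldsymbol\epsilon_2$ has variance $f^\top\Gamma^+f$.

For OLS, replace $\Omega$ by $\Omega_0=I+\Gamma^0$ and $\Gamma^+$ by $\Gamma^0$. Then $n_1s^2\to1$ in probability, and

$$
\sqrt{n_1}(\hat\xi-\xi^*)=n_1^{-1/2}\mathbf 1^\top\boldsymbol\epsilon_1+o_P(1).\tag{19}
$$

Type 2 carries a fraction $\eta(1+o_P(1))$ of $\|a\|^2$. The residual sum of squares of the same problem shows that a type 1 row has leverage

$$
1-(\Omega_0^{-1})_{ii}+\frac{(\Omega_0^{-1}\mathbf 1)_i^2}{\mathbf 1^\top\Omega_0^{-1}\mathbf 1}=\eta(1+o_P(1))+O_P(n_1^{-1}+\eta^2),
$$

uniformly in $i$. Since $\lambda>0$, we have $n_1^{-1}=o(\eta)$. Thus $h/\eta$ lies between $1-o_P(1)$ and $2+o_P(1)$. Theorem 1(a), applied conditionally on the design, completes (a) and gives $n_1\hat s^2\to1$ in probability.

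**Step 4: the posterior limit.** For type 1 rows, put $d_i=\lambda_pw_i/(1+\lambda_pw_i)$ and $D=\operatorname{diag}(d_i)$. Since $\|D\|\le1$, (17) implies

$$
\lambda_p\Omega^{-1}=(D^{-1}+o_P(1))^{-1}=D+o_P(1).
$$

The mean $\bar d=\mathbb Ed_i$ is bounded away from zero. Hence $\|f-D\mathbf 1/(n_1\bar d)\|=o_P(n_1^{-1/2})$, and $f^\top\Gamma^+f=O_P(\eta/n_1)$. The errors are independent of the design and weights, so (18) and (19) give

$$
\sqrt{n_1}(\tilde\xi-\hat\xi)=\frac1{\sqrt{n_1}}\sum_{i\text{ of type 1}}\Big(\frac{d_i}{\bar d}-1\Big)\epsilon_i+o_P(1).
$$

The multipliers are independent, centered and uniformly bounded, and their variance tends to $\chi(\lambda)^2$. Conditionally on the data, Lindeberg's theorem gives the asserted limit for $\tilde\xi$. When $\lambda=\infty$, use Chebyshev's inequality instead.

**Step 5: the prior units.** In the original coordinates, $n\,\mathbb E^*[X^\top X]\preceq3pI$. The block inverse formula gives

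$$
\operatorname{tr}(\mathbf X^\top\mathbf X)^{-1}\le\|a\|^2+\operatorname{tr}A^0=O_P(p^{1/4}).
$$

Now pass to coordinates with $\mathbf X^\top\mathbf X=I$, in which $s=\|c\|$. The assumptions on $F$ give $\operatorname{tr}S_0=O_P(p^{5/4}/n)$ and $R_0=O_P(1)$.

Only $O(p)$ rows are nonzero, and the reciprocal of their smallest weight is $O_P(p)$. Therefore $\|G\|=O_P(p)$ and $\|\tilde\beta-\beta^*\|=O_P(p^{3/2})$. By (3),

$$
|\xi-\tilde\xi|/s\le\|\beta-\tilde\beta\|=O_P\big(p^{13/8}n^{-1/2}+p^{15/4}n^{-1}\big)=o_P(1).
$$

This proves the posterior limit in (b). Convergence of quantiles and (a) give the coverage formula.

Finally, in (c) we have $\alpha_0=0$ and $\rho=\eta^{1/3}$. By (a), $h\Lambda+\rho^2\le4\eta^{2/3}$ with probability tending to one. Theorem 1 then applies conditionally on the design. ∎

## 5 Discussion

Under our assumptions, robust standard errors need only that the units determining a coefficient have low leverage on average. The Bayes Bootstrap and the Dirichlet Process can also be affected by high-leverage units that contribute almost nothing to the OLS estimate. In Theorem 3 those units cause the effective weights $w_i$ to become $w_i/(1+\lambda w_i)$, which removes part or all of the posterior's spread.

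This gives the finite model a role that fixed-dimensional theory does not reveal. Its extra shape $\alpha/M$ makes the reciprocal weights integrable, at the cost of dividing the limiting posterior variance by $1+\alpha/M$. Theorems 1 and 2 quantify that tradeoff. The optimal tuning depends on the sample size and the leverage bound, so it describes a sequence of priors.

Our threshold is a worst-case statement, and particular designs may behave well beyond it. The logarithm grows slowly, and we have not measured its effect at ordinary sample sizes. Both $h$ and $\kappa$ can be computed from the regressors alone, so a researcher can tell before examining any outcomes whether a design has the structure that produces this failure.
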